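\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}

\title{The optimal small-time constant in the unique continuation estimate for the Kolmogorov equation in the whole space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
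\maketitle

\begin{abstract}
The H\"older unique continuation estimate at one time $T$ for the Kolmogorov equation in $\R^{2d}$ is known to hold with a cost $e^{O(1/T^3)}$ as $T\to0$. We determine the best coefficient of $1/T^3$ that is valid for all observability open sets, or for all thick sets, with given geometric parameters. For every $d$ and every H\"older exponent, it is the value of an extremal problem for plurisubharmonic functions on $\C^d$, and one open set attains it for all exponents. For Cartesian products the best coefficient is exactly four times smaller. When $d=1$, we enclose the coefficient between two elementary expressions, which become exponentially close as the exponent of the initial datum tends to zero.

\medskip\noindent\textbf{R\'esum\'e.}
Nous caract\'erisons par un probl\`eme extr\'emal le meilleur coefficient de $1/T^3$ dans l'in\'egalit\'e de continuation unique pour l'\'equation de Kolmogorov, \`a param\`etres g\'eom\'etriques fix\'es. Nous en donnons un encadrement explicite lorsque $d=1$.
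\end{abstract}

\section{Introduction and the main results}

Let $d\ge1$. This Note is concerned with the Cauchy problem
\begin{equation}\label{K}
\begin{cases}
(\partial_t+v\cdot\nabla_x-\Delta_v)g=0,&(t,x,v)\in(0,\infty)\times\R^d\times\R^d,\\
g(0)=g_0\in L^2(\R^{2d}).
\end{cases}
\end{equation}
We write $\|\cdot\|$ for the $L^2$ norm on the whole space and $\|\cdot\|_S$ for the $L^2$ norm on a set $S$. For a measurable set $\omega\subset\R^{2d}$, $T>0$ and $\alpha\in(0,1)$, let $K(\omega,T,\alpha)$ be the least constant such that every solution satisfies
\begin{equation}\label{UC}
\|g(T)\|\le K(\omega,T,\alpha)\,\|g(T)\|_\omega^{1-\alpha}\,\|g_0\|^\alpha .
\end{equation}
Two kinds of observation sets will be considered.

\begin{definition}\label{def}
The pair $(\cW,\cF)$ stands for one of the following.
\begin{itemize}
\item[(O)] \emph{Observability open sets} \cite{RM}. Given $0<r<\delta$, the class $\cW$ consists of the open sets $\omega\subset\R^{2d}$ such that every point lies at distance at most $\delta$ from the centre of an open ball of radius $r$ contained in $\omega$. The class $\cF$ consists of the measurable subsets of $\R^d$ with the same property in $\R^d$.
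\item[(T)] \emph{Thick sets.} Given $\gamma\in(0,1)$ and $L,M>0$, the class $\cW$ consists of the measurable sets $\omega\subset\R^{2d}$ that fill a proportion at least $\gamma$ of every translate of $[0,L]^d\times[0,M]^d$. The class $\cF$ consists of the measurable subsets of $\R^d$ that fill a proportion at least $\gamma$ of every translate of $[0,L]^d$.
\end{itemize}
\end{definition}

Le Rousseau and Moyano \cite{RM} proved that \eqref{K} is observable from a product of two observability open sets of $\R^d$. Zhang \cite{Z} removed the product structure and showed, in case (O), that
\begin{equation}\label{Zhang}
K(\omega,T,\alpha)\le \exp\Big[\frac{C(\omega,d)}{\alpha}\Big(1+\frac1{T^3}\Big)\Big].
\end{equation}
That proof combines a spectral inequality with the decay of high frequencies. With Kovrijkine's spectral inequality \cite{Ko}, it gives \eqref{Zhang} in case (T) too; see \cite[Section 2.8]{Ma} for the resulting null controllability. For the heat equation, thickness is equivalent to observability \cite{EV,WWZZ} and to the estimate at one time \cite{WWZZ}. Further work has treated Ornstein--Uhlenbeck equations and moving sets \cite{BP,BEP,AM} and, for the heat equation, sets of measure zero \cite{GLMO,HWW} and bounded potentials \cite{WZ}. To our knowledge, the best coefficient of $T^{-3}$ in \eqref{Zhang} has not been found for any $d$ or $\alpha$.

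We show that this coefficient is governed by a problem in the position variable alone. Let $\cU$ be the set of plurisubharmonic functions $u$ on $\C^d$ such that $u(x+iy)\le|y|^2$, and put
\begin{equation}\label{kappa}
\kappa(\alpha)=\sup\big\{u(0)+(1-\alpha)\ell\;:\ u\in\cU,\ \ell\ge0,\ u\le-\ell\text{ on some }E\in\cF\big\}.
\end{equation}

\begin{theorem}\label{main}
Let $d\ge1$ and let $(\cW,\cF)$ be as in Definition \ref{def}. Then $\alpha\kappa(\alpha)$ is bounded on $(0,1)$, and the following statements hold.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is $C=C(\cW,\eps)$ such that, for all $\omega\in\cW$, $T>0$ and $\alpha\in(0,1)$, every solution of \eqref{K} satisfies
\begin{equation}\label{upper}
\|g(T)\|\le\exp\Big[\frac{3\kappa(\alpha)}{T^3}+\frac1\alpha\Big(\frac{\eps}{T^3}+C\Big)\Big]\|g(T)\|_\omega^{1-\alpha}\|g_0\|^\alpha .
\end{equation}
\item[(ii)] There is an open set $\omega\in\cW$ such that
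\[
\lim_{T\to0}T^3\log K(\omega,T,\alpha)=3\kappa(\alpha)\quad\text{for every }\alpha\in(0,1).
\]
\item[(iii)] For every thick set $S\subset\R^d$, with any parameters, and every $\alpha\in(0,1)$,
\[
\sup_{E\in\cF}\ \limsup_{T\to0}\ T^3\log K(E\times S,T,\alpha)=\tfrac34\,\kappa(\alpha).
\]
\end{itemize}
\end{theorem}

Part (i) contains \eqref{Zhang}. By (ii), the coefficient $3\kappa(\alpha)$ cannot be lowered, even if $C$ may depend on $\omega$ and $\alpha$. In case (T) it does not depend on the velocity scale $M$. By (iii), passing from the product sets of \cite{RM} to the general sets of \cite{Z} multiplies the best coefficient by exactly four.

The next result estimates $\kappa$. In case (O), set $L=2\delta$ and $\gamma=r/\delta$. In both cases, put
\[
\sigma=\log\cot\frac{\pi\gamma}4,\qquad
h_-=\arcosh\frac{\cosh(\sigma/\alpha)}{\cosh\sigma},\qquad
h_+=\frac\sigma\alpha-\log\cosh\sigma .
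\]

\begin{theorem}\label{value}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $d=1$, then in both cases
\begin{equation}\label{two}
\frac{L^2}{\pi^2}\,\alpha h_-^2\le\kappa(\alpha)\le\frac{L^2}{\pi^2}\,\alpha h_+^2,
\qquad h_+-h_-\le e^{-2\sigma(1-\alpha)/\alpha}.
\end{equation}
The lower bound for $\kappa(\alpha)$ holds for every $d$.
\item[(ii)] If $d=1$, then in case (O) the supremum \eqref{kappa} does not change when $E$ is required to be the periodic set $\{x:\dist(x,\delta+2\delta\mathbb Z)<r\}$.
\item[(iii)] In case (O), for every $d$ and with $t_0=\arcosh(\delta/r)$,
\[
\kappa(\alpha)\le e^2\delta^2\Big[(1-\alpha)t_0+\frac{(1-\alpha)^2}{\alpha}t_0^2\Big].
\]
If $r\le\delta/2$, the reverse inequality holds up to an absolute constant factor.
\end{itemize}
\end{theorem}

Thus, when $d=1$, \eqref{upper} holds with $3\kappa(\alpha)$ replaced by
\[
\frac{3L^2}{\pi^2\alpha}\Big(\log\cot\frac{\pi\gamma}{4}+\alpha\log\sin\frac{\pi\gamma}2\Big)^2,
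\]
and this value is optimal up to $O(e^{-2\sigma/\alpha})$ as $\alpha\to0$. For $\gamma=\alpha=1/2$, the best coefficient lies between $0.291L^2$ and $0.305L^2$. We do not have a closed formula for $\kappa$, and we identify an extremal set in \eqref{kappa} only in the situation of Theorem \ref{value}(ii).

Iterating \eqref{upper} gives an observability estimate. Its coefficient is not claimed to be optimal.

\begin{corollary}\label{cor}
For all $\alpha\in(0,1)$ and $\eps>0$ there is $C=C(\cW,\alpha,\eps)$ such that, for all $\omega\in\cW$ and $T>0$, every solution of \eqref{K} satisfies
\[
\|g(T)\|\le C\exp\Big[\frac{3\kappa(\alpha)+\eps}{(1-\alpha^{1/4})^4\,T^3}\Big]\int_0^T\|g(t)\|_\omega\,dt .
\]
\end{corollary}

Our proof makes no frequency splitting in $x$. After a shear, $g(T)$ is a heat flow of duration $T^3/12$ in position and of duration $T$ in velocity. Sections \ref{s2} and \ref{s3} find the exact exponential cost of the first flow. Section \ref{s4} allows us to fill the gaps of $\omega$ in the velocity directions at a cost of lower order. Section \ref{s5} prepares the bounds \eqref{two}, and Section \ref{s6} completes the proofs.

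\section{An extremal problem}\label{s2}

We need to know that \eqref{kappa} is stable under small changes of $\cF$. In case (O), let $D=B(0,r)\subset\R^d$ and $\beta_0=1$. In case (T), let $D=[0,L]^d$, $\beta_0=\gamma$ and $\delta=r=0$. For $0<\beta\le1$, let $\cF_\beta$ be the class of measurable sets $E\subset\R^d$ such that every point lies at distance at most $\delta$ from some $a$ with $|E\cap(a+D)|\ge\beta|D|$. Define
\[
\Phi_\beta(\ell)=\sup\{u(0)+\ell:\ u\in\cU,\ u\le-\ell\text{ on some }E\in\cF_\beta\},\qquad
\kappa_\beta(\alpha)=\sup_{\ell\ge0}\,[\Phi_\beta(\ell)-\alpha\ell].
\]
Both are nonnegative and nonincreasing in $\beta$. We start with a classical two-constants estimate.

\begin{lemma}\label{twoconst}
Let $Y\subset\R^d$ be a compact convex set with nonempty interior, and let $A_0\le A_1$. Let $u$ be plurisubharmonic on $\C^d$, with $u\le A_1$ for $|\im z|\le\diam Y$, and $u\le A_0$ on a subset of $Y$ of measure at least $\beta|Y|$. Then
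\[
u\le\theta A_0+(1-\theta)A_1\ \text{ on }Y,\qquad\theta=\theta(\beta)=1-\tfrac4\pi\arctan\big((1-\beta)^{1/(2d)}\big).
\]
\end{lemma}

\begin{proof}
Fix $x\in Y$. Polar coordinates at $x$ give $x'\in Y$ such that the set $Z=\{t\in[0,1]:u(x+t(x'-x))>A_0\}$ satisfies $d\int_Zt^{d-1}dt\le1-\beta$. Hence $|Z|\le(1-\beta)^{1/d}$. The Beurling--Nevanlinna estimate \cite[Chapter IV, \S5]{Ne} says that a subharmonic function on the unit disc, which is at most $1$ and is nonpositive on $[0,1)\setminus Z$, is at most $\frac4\pi\arctan\sqrt{|Z|}$ at the origin. Apply it, after normalization, to $w\mapsto u(x+w(x'-x))$.
\end{proof}

In particular, an upper bound for $u\in\cU$ that holds almost everywhere on a real ball holds on the closed ball. Hence $\kappa=\kappa_{\beta_0}$ in both cases.

Let $u\in\cU$ and write $\sup_{\R^d}u=-\tau^2$ with $0\le\tau<\infty$. The three lines theorem gives $u(x+iy)\le-\tau^2+2\tau|y|$ for $|y|\le\tau$. Together with $u\le|y|^2$, this yields
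\begin{equation}\label{growth}
u(x+iy)\le-\tau^2+2\tau|y|+|y|^2\quad\text{on }\C^d .
\end{equation}

\begin{lemma}\label{apriori}
There is $C_0=C_0(\cF)$ such that $\Phi_\beta(\ell)\le C_0\sqrt\ell$ for $\beta\ge\beta_0/2$ and $\ell\ge0$. For such $\beta$ we therefore have $\kappa_\beta(\alpha)\le C_0^2/(4\alpha)$, and the supremum defining $\kappa_\beta(\alpha)$ may be restricted to $\ell\le C_0^2/\alpha^2$.
\end{lemma}

\begin{proof}
Let $u$ and $E$ be admissible for $\Phi_\beta(\ell)$. We may assume $\ell>\tau^2$, since otherwise $u(0)+\ell\le0$. The set $E$ fills a fixed proportion of every ball of diameter $R=2(\delta+\diam D)$. Apply Lemma \ref{twoconst} and \eqref{growth} on these balls and take the supremum. With a fixed $\theta>0$ we get $\theta(\ell-\tau^2)\le2\tau R+R^2$. Thus $u(0)+\ell\le\min\{\ell,(2R\sqrt\ell+R^2)/\theta\}\le C_0\sqrt\ell$.
\end{proof}

By translation invariance, every admissible $u$ satisfies $u+\ell\le C_0\sqrt\ell$ on all of $\R^d$.

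\begin{proposition}\label{stable}
Let $\eps>0$. For all sufficiently small $\eta>0$, with $\beta_+=\min\{\beta_0+\eta,1\}$,
\[
\kappa_{\beta_0-\eta}\big((1-\eta)\alpha\big)\le\kappa_{\beta_+}(\alpha)+\eps/\alpha\quad\text{for every }\alpha\in(0,1).
\]
\end{proposition}

\begin{proof}
It suffices to show that, for each $\eps'\in(0,1)$ and all small $\eta$,
\begin{equation}\label{Phi}
\Phi_{\beta_0-\eta}(\ell)\le\Phi_{\beta_+}(\ell)+C_1\eps'(1+\sqrt\ell)\quad\text{for all }\ell\ge0,
\end{equation}
where $C_1=C_1(\cF)$. Indeed, for $\eta\le\beta_0/2$ only $\ell\le4C_0^2/\alpha^2$ matters, so the error in the proposition is at most $C_1\eps'(1+2C_0/\alpha)+4\eta C_0^2/\alpha$. Let $u$ and $E$ be admissible for $\Phi_{\beta_0-\eta}(\ell)$, with $\ell>\tau^2$.

\emph{Case} (O). By \eqref{growth} and Lemma \ref{apriori}, $u+\ell\le C_1(1+\sqrt\ell)$ for $|\im z|\le2r$. Take $\eta$ so small that $\theta(1-\eta)\ge1-\eps'$. By Lemma \ref{twoconst}, the function $u-C_1\eps'(1+\sqrt\ell)$ is admissible for $\Phi_1(\ell)$. This is \eqref{Phi}.

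\emph{Case} (T). We enlarge $E$ by adding logarithmic poles to $u$. Tile $\R^d$ by cubes of side $s$, and discard those at distance less than $s$ from the origin. Choose $s=s(\cF)$ so small that, in every translate of $D$, the remaining tiles contained in it fill a proportion at least $(1+\gamma)/2$. Divide each remaining tile $Q$ into $m^d$ equal cubes, and select one of them, $q_Q$, with $|q_Q\setminus E|\ge m^{-d}|Q\setminus E|$. Let $a_Q$ be its centre, and let $E'=E\cup\bigcup_Qq_Q$.

Assume $\eta\le m^{-d}(1-\gamma)/8$. If $E$ fills a proportion less than $\gamma+\eta$ of a translate of $D$, then passing to $E'$ adds a proportion at least $m^{-d}(1-\gamma)/4\ge2\eta$. Hence $E'\in\cF_{\gamma+\eta}$.

Let $\chi\le0$ be a function on $\C^d$ that is smooth away from $0$, is supported in $\{|z|<s\}$, and equals $\log(|z|/s)$ for $|z|\le s/2$. Its Levi form is bounded below, and the supports of the functions $\chi(\cdot-a_Q)$ have overlap bounded in terms of $d$. Also, $\sqrt{1+|y|^2}$ is convex, and uniformly convex for $|y|\le s$. So there is $c=c(\cF)>0$ such that
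\[
p(z)=\sqrt{1+|y|^2}-1+c\sum_Q\chi(z-a_Q)
\]
is plurisubharmonic. We have $p\le|y|$ and $p(0)=0$. If $m\ge\sqrt d$, then $p\le c\log(\sqrt d/m)$ on each $q_Q$. Since $2\sqrt\ell\,|y|-\ell\le|y|^2$, the function
\[
\tilde u=(1-\eps')u+\eps'\big(2\sqrt\ell\,p-\ell\big)
\]
belongs to $\cU$. On $E$ we have $\tilde u+\ell\le0$. On $q_Q$ we have $\tilde u+\ell\le\sqrt\ell\,[C_0+2\eps'c\log(\sqrt d/m)]$, which is nonpositive once $m=m(\cF,\eps')$ is large. Thus $\Phi_{\gamma+\eta}(\ell)\ge\tilde u(0)+\ell=(1-\eps')(u(0)+\ell)$, and Lemma \ref{apriori} gives \eqref{Phi}.
\end{proof}

\section{An inequality in the position variable}\label{s3}

For $\lambda\ge1$, let $P_\lambda=e^{\Delta/(4\lambda)}$ on $L^2(\R^d)$. Each function $P_\lambda H$ extends to the entire function $(\lambda/\pi)^{d/2}\int e^{-\lambda(z-x')\cdot(z-x')}H(x')\,dx'$.

\begin{proposition}\label{heatup}
Let $0<\eta\le\beta_0/2$. There is $C=C(\cF,\eta)$ such that, for all $E\in\cF_{\beta_0-\eta/2}$, $\lambda\ge1$, $\alpha\in(0,1)$ and $H\in L^2(\R^d)$,
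\[
\|P_\lambda H\|\le C\lambda^{d/2}e^{(\lambda+1)\kappa_{\beta_0-\eta}(\alpha)}\,\|P_\lambda H\|_E^{1-\alpha}\|H\|^\alpha .
\]
\end{proposition}

\begin{proof}
Let $H\ne0$ and $F=P_\lambda H$. For $a\in\R^d$, set $G_a(z)=F(a+z)e^{-z\cdot z}$ and
\[
A(a)=(\eta|D|/2)^{-1/2}\|G_a\|_{E-a},\qquad B(a)=\sup_{x\in\R^d}e^{-|x|^2}(P_\lambda|H|)(a+x).
\]
Both numbers are positive, and $|G_a(x+iy)|\le B(a)e^{(\lambda+1)|y|^2}$. By Chebyshev's inequality, $|G_a|\le A(a)$ on $E-a$ outside a set of measure at most $\eta|D|/2$. So this bound holds on a member of $\cF_{\beta_0-\eta}$. If $A(a)\le B(a)$, we use the definition of $\kappa_{\beta_0-\eta}$ with
\[
u=\frac1{\lambda+1}\log\frac{|G_a|}{B(a)},\qquad\ell=\frac1{\lambda+1}\log\frac{B(a)}{A(a)},
\]
and find
\[
|F(a)|\le e^{(\lambda+1)\kappa_{\beta_0-\eta}(\alpha)}A(a)^{1-\alpha}B(a)^\alpha .
\]
If $A(a)>B(a)$, this holds because $|F(a)|\le B(a)$. Fubini's theorem gives $\|A\|\le C\|F\|_E$. The Sobolev embedding and Fubini's theorem give $\|B\|\le C\|P_\lambda|H|\|_{H^d}\le C\lambda^{d/2}\|H\|$. H\"older's inequality in $a$ finishes the proof.
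\end{proof}

For the converse we pass from a plurisubharmonic function to entire functions, in the manner of Demailly's approximation \cite{De}. Two known facts are used. The first is the extension theorem of Ohsawa and Takegoshi \cite{OT}, in the form given in \cite{Oh}: if $\varphi$ is plurisubharmonic on $\C^d$ and $\varphi(0)>-\infty$, there is an entire function $F$ with
\begin{equation}\label{OT}
F(0)=e^{\varphi(0)},\qquad\int_{\C^d}|F|^2e^{-2\varphi}(1+|z|^2)^{-d-1}\le C_d .
\end{equation}
The second is Bargmann's theorem \cite{Bar}: $P_\lambda$ maps $L^2(\R^d)$ onto the space of entire functions for which the integral below is finite, and
\begin{equation}\label{Barg}
\|H\|^2=(2\lambda/\pi)^{d/2}\int_{\C^d}|P_\lambda H(x+iy)|^2e^{-2\lambda|y|^2}\,dx\,dy .
\end{equation}
We denote by $E^\rho$ the open $\rho$-neighbourhood of $E$ in $\R^d$.

\begin{proposition}\label{heatlow}
Let $\alpha\in(0,1)$ and $k<\kappa(\alpha)$. There are an open set $E\in\cF$ and $\rho>0$ such that, for every large $\lambda$, some $H_\lambda\in L^2(\R^d)\setminus\{0\}$ satisfies
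\[
\|P_\lambda H_\lambda\|\ge e^{\lambda k}\,\|P_\lambda H_\lambda\|_{E^\rho}^{1-\alpha}\|H_\lambda\|^\alpha .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{stable}, $\kappa_{\beta_+}(\alpha)>k$ for a small $\eta>0$. Choose $u_0\in\cU$, $\ell_0\ge0$ and $E_0\in\cF_{\beta_+}$ with $u_0\le-\ell_0$ on $E_0$ and $u_0(0)+(1-\alpha)\ell_0>k$. In case (O), the set $\Lambda$ of points $a$ such that $u_0\le-\ell_0$ almost everywhere on $B(a,r)$ is closed. By Lemma \ref{twoconst}, we may then take for $E_0$ the closed set $\{\dist(\cdot,\Lambda)\le r\}$.

For a small $s>0$, put
\[
u=(1-2s)u_0+s(|y|^2-|x|^2),\qquad\ell=(1-2s)\ell_0-s .
\]
Then $u$ is plurisubharmonic, $u\le|y|^2-s|z|^2$, $u<-\ell$ on $E_0$, and $u(0)+(1-\alpha)\ell>k$. There is $R>0$ such that, for real $x$ with $|x|\ge R$, we have $u\le-\ell-s|x|^2/2$ on the complex ball $\{|z-x|\le1\}$.

For $\rho\le1/2$, let $E$ be the set of $x\in\R^d$ such that $u<-\ell$ on $\{|z-x|\le2\rho\}$. It contains $\{|x|\ge R\}$. By upper semicontinuity it is open, and as $\rho\downarrow0$ it increases to a set containing $E_0$. For small $\rho$ we get $E\supset E_0$ in case (O), by compactness, and $|E_0\setminus E|\le\eta L^d$ in case (T). Fix such a $\rho$. Then $E\in\cF$.

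Let $F_\lambda$ be given by \eqref{OT} with $\varphi=\lambda u$. The constants below do not depend on $\lambda\ge1$. The mean value inequality gives
\[
|F_\lambda(x)|\le C(1+|x|)^{d+1}\exp\Big(\lambda\sup_{|z-x|\le\rho}u(z)\Big),
\]
and hence $\|F_\lambda\|_{E^\rho}\le Ce^{-\lambda\ell}$. Since $e^{-2\lambda|y|^2}\le e^{-2\lambda u}e^{-2s|z|^2}$, it follows from \eqref{Barg} that $F_\lambda=P_\lambda H_\lambda$ with $\|H_\lambda\|\le C\lambda^{d/4}$. Splitting the Fourier inversion integral at $|\xi|=\lambda^2$, we obtain
\[
e^{\lambda u(0)}=F_\lambda(0)\le C\lambda^d\|F_\lambda\|+Ce^{-\lambda^2}.
\]
Therefore
\[
\liminf_{\lambda\to\infty}\frac1\lambda\log\frac{\|F_\lambda\|}{\|F_\lambda\|_{E^\rho}^{1-\alpha}\|H_\lambda\|^\alpha}\ge u(0)+(1-\alpha)\ell>k.\qedhere
\]
\end{proof}

\section{An inequality in the velocity variable}\label{s4}

The next estimate rests on the Remez inequality, as does that of \cite{Ko}. What matters here is that $S$ need not be thick and that the loss $\eps$ in the exponent is arbitrarily small.

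\begin{proposition}\label{velocity}
Tile $\R^d$ by a grid of cubes $J$ of side $M$, and let $\beta,\eps\in(0,1)$. For a measurable set $S\subset\R^d$, let $\widetilde S$ be the union of the tiles with $|S\cap J|\ge\beta|J|$. There is $C=C(d,M,\beta,\eps)$ such that
\[
\|\phi\|_{\widetilde S}\le e^{C(1+\Omega)}\|\phi\|_S^{1-\eps}\|\phi\|^\eps
\]
for every $\phi\in L^2(\R^d)$ whose Fourier transform is supported in $\{|\zeta|\le\Omega\}$.
\end{proposition}

\begin{proof}
The Remez inequality of \cite{BG} states that $\sup_J|p|\le(4d|J|/|S'|)^{\deg p}\sup_{S'}|p|$ for polynomials $p$ and sets $S'\subset J$ of positive measure. With Chebyshev's inequality, it gives $A=A(d,\beta)\ge2$ such that $\|p\|_J\le A^k\|p\|_{S\cap J}$ whenever $\deg p<k$ and $J\subset\widetilde S$. Put $B=A^{1/\eps}$.

Let $p_J$ be the Taylor polynomial of $\phi$ of degree less than $k$ at the centre $v_J$ of $J$. By the Sobolev embedding,
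\[
\Big(\sum_J|\partial^\nu\phi(v_J)|^2\Big)^{1/2}\le C(1+\Omega)^d\,\Omega^{|\nu|}\|\phi\|
\]
for every multi-index $\nu$. Since $\phi$ is entire, it follows that
\[
\Big(\sum_J\|\phi-p_J\|_J^2\Big)^{1/2}\le C(1+\Omega)^d\sum_{|\nu|\ge k}\frac{(M\Omega)^{|\nu|}}{\nu!}\|\phi\|\le C(1+\Omega)^de^{dBM\Omega}B^{-k}\|\phi\| .
\]
Hence $\|\phi\|_{\widetilde S}\le A^k\big(\|\phi\|_S+e^{C(1+\Omega)}B^{-k}\|\phi\|\big)$ for every $k\ge1$. If $\|\phi\|_S=0$, let $k\to\infty$. Otherwise choose $k$ with $B^{k-1}\le\|\phi\|/\|\phi\|_S<B^k$, and note that $A^k\le A(\|\phi\|/\|\phi\|_S)^\eps$.
\end{proof}

\section{A rearrangement inequality}\label{s5}

In this section $d=1$ and $L=\pi$. Recall that $\cosh\sigma=1/\sin(\pi\gamma/2)$, and put $b=\log\cosh\sigma$. Let $\mathcal G(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $[-1,1]$, and let
\[
U(z)=\mathcal G(\cosh\sigma\cos z).
\]
This function is continuous, subharmonic, $\pi$-periodic, and even in $x$ and in $y$. It vanishes on $E_*=\{x\in\R:\dist(x,\frac\pi2+\pi\mathbb Z)\le\pi\gamma/2\}$ and is harmonic elsewhere.

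For $0<x<\pi/2$ and $y>0$, the number $(U_x-iU_y)^2=\sin^2z/(\tanh^2\sigma-\sin^2z)$ is not real, so $U_x\ne0$. Moreover $U(\frac\pi2+iy)=\arsinh(\cosh\sigma\sinh y)<U(iy)$. Hence $U(x+iy)$ is nonincreasing in $x\in[0,\pi/2]$. The mean of $U$ over a period is affine in $y>0$, and $U=y+b+o(1)$ as $y\to\infty$. We conclude that
\begin{equation}\label{U}
\max_xU(x+iy)=\mu(y):=\arcosh(\cosh\sigma\cosh y),\qquad\frac1\pi\int_{-\pi/2}^{\pi/2}U(x+iy)\,dx=|y|+b .
\end{equation}

The following proposition is a version, for a strip, of the extremal results of Fryntov \cite{Fr} and Baernstein \cite{Ba2} on subharmonic functions of linear growth. The method is Baernstein's star function \cite{Ba1}, with a restriction on diameters that, to our knowledge, is due to Fryntov. We give a full proof.

\begin{proposition}\label{star}
Let $\phi\ge0$ be subharmonic on $\C$, and assume that its support meets every horizontal strip in a bounded set. Suppose that $\phi=0$ on a set $E\subset\R$ which fills a proportion at least $\gamma$ of every interval of length $\pi$. If $h>0$ and $\phi\le A$ on the lines $|y|=h$, then $\phi\le A\sigma/(h+b)$ on $\R$.
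\end{proposition}

\begin{proof}
For $0\le s\le\pi/2$, let
\[
\phi^\star(s+iy)=\sup_Z\int_Z\phi(x+iy)\,dx,
\]
where $Z$ runs over the sets of measure $2s$ contained in some interval of length $\pi$. For each $y$, this is a Lipschitz function of $s$.

\emph{Step 1: $\phi^\star$ is upper semicontinuous, and it is subharmonic for $0<s<\pi/2$.}
Radial mollifications of $\phi$ decrease to $\phi$ and converge in $L^1$ on each horizontal line. So their star functions decrease to $\phi^\star$. Each mollification is in turn a limit, uniform on strips, of its convolutions with Gaussians in $x$. It is therefore enough to treat a subharmonic function $\phi\ge0$ that is continuous, real analytic in $x$, and tends to $0$ as $|x|\to\infty$, locally uniformly in $y$.

In that case $\phi^\star$ is continuous. At a point $s+iy$ with $0<s<\pi/2$, the supremum is attained by a finite union of intervals $Z$ inside an interval $I$ of length $\pi$. Indeed, an optimal $I$ exists, and one takes for $Z$ a superlevel set in $I$, or any subinterval of length $2s$ if $\phi(\cdot+iy)$ is constant. Choose $p,q$ and $\rho_0>0$ with $(p-\rho_0,p+\rho_0)\subset Z$ and $(q-\rho_0,q+\rho_0)\subset I\setminus Z$. Let $G$ be the interval between $p$ and $q$. For $|t|<\rho_0$, define
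\[
Z_t=\big((Z+t)\cap G\big)\cup\big((Z-t)\setminus G\big).
\]
Then $Z_t\subset I-t$ and $\mathbf 1_{Z_t}+\mathbf 1_{Z_{-t}}=\mathbf 1_{Z+t}+\mathbf 1_{Z-t}$. The measures of $Z_t$ and $Z_{-t}$ are $2(s+t)$ and $2(s-t)$, in some order. Hence, for every $y'$,
\[
\int_Z\big[\phi(x+t+iy')+\phi(x-t+iy')\big]dx\le\phi^\star(s+t+iy')+\phi^\star(s-t+iy').
\]
Take $t=\rho\cos\vartheta$ and $y'=y+\rho\sin\vartheta$ with $\rho<\rho_0$, and average over $\vartheta$. The mean value inequality for $\phi$ then gives the one for $\phi^\star$.

\emph{Step 2: comparison.} Put $c=A/(h+b)$ and $s_0=\pi(1-\gamma)/2$. On the rectangle $0\le s\le\pi/2$, $|y|\le h$, consider
\[
\Psi(s+iy)=\phi^\star(s+iy)-c\int_{-s}^sU(x+iy)\,dx .
\]
It is upper semicontinuous, and it is subharmonic in the interior away from the slit $\Sigma=[s_0,\pi/2]$. It vanishes for $s=0$. It is nonpositive for $|y|=h$, by \eqref{U} and the monotonicity of $U$. The three lines theorem, applied to $z\mapsto\int_0^\pi\phi(z+t)\,dt$, shows that $\phi^\star(\frac\pi2+iy)$ is convex in $y$. By \eqref{U}, $\Psi(\frac\pi2+iy)$ is then convex on $[0,h]$ and on $[-h,0]$. Finally, $\Psi$ is constant on $\Sigma$, because $U=0$ there and $|I\setminus E|\le2s_0$ for every interval $I$ of length $\pi$.

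Suppose that $m=\max\Psi>0$. By these facts and the strong maximum principle, $\Psi=m$ on $\Sigma$ and $\Psi<m$ elsewhere. So $w\mapsto\Psi(s_0-w^2)-m$ is a negative subharmonic function on a small half-disc in $\{\operatorname{Re}w>0\}$. Hopf's lemma gives $\Psi(s_0-t^2)\le m-c't$ for some $c'>0$ and all small $t>0$. This contradicts the Lipschitz continuity in $s$.

Thus $\Psi\le0$, and $\phi^\star(s)\le2sc\sigma$ for all $s\in[0,\pi/2]$. Letting $s\to0$ gives $\phi\le c\sigma$ almost everywhere on $\R$. By Lemma \ref{twoconst}, this holds everywhere on $\R$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{value} and of Corollary \ref{cor}}\label{s6}

The solution of \eqref{K} is given by the classical formula (see \cite[Section 3]{Z})
\[
\hat g(T,\xi,\zeta)=e^{-q_T(\xi,\zeta)}\hat g_0(\xi,\zeta+T\xi),\qquad q_T=T|\zeta|^2+T^2\xi\cdot\zeta+\tfrac13T^3|\xi|^2 .
\]
Thus $g(T)$ is obtained from $g_0$ by a unitary map followed by a Gaussian Fourier multiplier. In particular, $g(T)$ is real analytic, $\|g(t)\|$ is nonincreasing, and $K(\omega,T,\alpha)$ is invariant under translations of $\omega$ and nonincreasing in $T$ and in $\alpha$. We complete the square in two ways:
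\begin{equation}\label{squares}
q_T=\frac{T^3}{12}|\xi|^2+T\Big|\zeta+\frac T2\xi\Big|^2=\frac{T^3}3\Big|\xi+\frac3{2T}\zeta\Big|^2+\frac T4|\zeta|^2 .
\end{equation}
By the first identity,
\begin{equation}\label{shear}
f(X,v):=g\big(T,X+\tfrac T2v,v\big)\quad\text{satisfies}\quad f=(P_\lambda\otimes e^{T\Delta_v})f_0,\qquad\lambda=\frac3{T^3},
\end{equation}
where $g_0\mapsto f_0$ is unitary.

\begin{proof}[Proof of Theorem \ref{main}]
The bound on $\alpha\kappa(\alpha)$ is part of Lemma \ref{apriori}.

(i) Let $\eps\in(0,1)$, and take $\eta\le\min\{\eps,\beta_0/2\}$ as in Proposition \ref{stable}. The constants $C$ below depend only on $\cW$ and $\eps$. In case (O), put $M=2(\delta+r)$. Tile $\R^d_v$ by a grid of cubes $J$ of side $M$ and centre $v_J$. We may assume that $\omega$ is a Borel set. Let
\[
\omega'=\{(X,v):(X+\tfrac T2v,v)\in\omega\},\qquad E_J=\big\{X:\ |\{v\in J:(X,v)\in\omega'\}|\ge\beta|J|\big\}.
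\]
We claim that there are $\beta,T_0\in(0,1)$, depending only on $\cW$ and $\eta$, such that $E_J\in\cF_{\beta_0-\eta/2}$ for all $J$ and all $T\le T_0$. Fix $X_0\in\R^d$.

In case (T), the shear maps $(X_0+D)\times J$ to a set that differs from the box $(X_0+\frac T2v_J+D)\times J$ by a set of measure $O(T)$, uniformly in $X_0$ and $J$. For small $T$, the set $\omega'$ therefore fills a proportion at least $\gamma-\eta/4$ of $(X_0+D)\times J$. This proportion is at most $\beta+|E_J\cap(X_0+D)|/|D|$, so $\beta=\eta/4$ works.

In case (O), $\omega$ contains a ball of radius $r$ whose centre $(x',v')$ is within $\delta$ of $(X_0+\frac T2v_J,v_J)$. Then $a=x'-\frac T2v_J$ is within $\delta$ of $X_0$. Choose $s\in(0,r/2)$ with $(1-2s/r)^d\ge1-\eta/2$, and let $T(\delta+r)\le2s$. If $|X-a|<r-2s$ and $|v-v'|<s$, then $v\in J$ and $(X,v)\in\omega'$. So $E_J\supset B(a,r-2s)$ for $\beta=|B(0,s)|/M^d$. This proves the claim.

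Let $T\le T_0$, $\alpha'=(1-\eta)\alpha$ and $\widetilde\omega=\bigcup_JE_J\times J$. Apply Proposition \ref{heatup} to $f(\cdot,v)$, and then H\"older's inequality in $v$. With Proposition \ref{stable}, we obtain
\begin{equation}\label{step1}
\|f\|\le e^\Gamma\|f\|_{\widetilde\omega}^{1-\alpha'}\|g_0\|^{\alpha'},\qquad\Gamma=(\lambda+1)\Big(\kappa(\alpha)+\frac\eps\alpha\Big)+\frac d2\log\lambda+C .
\end{equation}
Let $g_0\ne0$. By analyticity we may normalize it so that $\|f\|_{\omega'}=1$. Write $\|f\|=e^Q$ and $\|g_0\|=e^{N^2}$ with $Q,N\ge0$. Split $f=f_1+f_2$, where $f_1$ carries the $v$-frequencies $|\zeta|\le N/\sqrt T$. By \eqref{shear}, $\|f_2\|\le1$, and so $\|f_1\|_{\omega'}\le2$. Apply Proposition \ref{velocity} to $f_1(X,\cdot)$, with exponent $\eta/2$ and with $S$ the section of $\omega'$ at $X$. Then $\widetilde S$ is the section of $\widetilde\omega$ at $X$. H\"older's inequality in $X$ gives
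\begin{equation}\label{step2}
\log\|f\|_{\widetilde\omega}\le C\Big(1+\frac N{\sqrt T}\Big)+\frac\eta2Q\le\frac C{\alpha T}+\frac\eta2\alpha N^2+\frac\eta2Q .
\end{equation}
Inserting \eqref{step2} in \eqref{step1}, we find $(1-\eta/2)(Q-\alpha N^2)\le\Gamma+C/(\alpha T)$. Since $\eta\le\eps$ and $\kappa(\alpha)\le C_0^2/(4\alpha)$, it follows that
\[
\log K(\omega,T,\alpha)\le(1+\eps)\Big(\Gamma+\frac C{\alpha T}\Big)\le\frac{3\kappa(\alpha)}{T^3}+\frac1\alpha\Big(\frac{C_2\eps}{T^3}+C\Big),
\]
where $C_2$ does not depend on $\eps$. For $T>T_0$ we use $K(\omega,T,\alpha)\le K(\omega,T_0,\alpha)\le e^{C/\alpha}$. Renaming $\eps$ gives \eqref{upper}.

(ii) For each pair of rational numbers $\alpha\in(0,1)$ and $k<\kappa(\alpha)$, fix a set $E$ and a radius $\rho$ as in Proposition \ref{heatlow}. Let $(E_j,p_j)_{j\ge0}$ be a sequence in which every pair formed by one of these sets and a rational number in $[0,1]$ occurs infinitely often. Put $V_j=\{v:j^2\le|v_1|<(j+1)^2\}$. In case (T), let
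\[
\omega=\bigcup_j\{(x,v):\ v\in\operatorname{int}V_j,\ x-p_jv\in E_j\}.
\]
In case (O), let $\omega$ be the union of the open balls of radius $r$ centred at the points $(a+p_jv,v)$, where $j\ge0$, $v\in V_j$ and $B(a,r)\subset E_j$. In both cases $\omega$ is open and belongs to $\cW$. Moreover, if $(x,v)\in\omega$ and $\dist(v,\R^d\setminus V_j)>r$, then $\dist(x-p_jv,E_j)\le p_jr$. Here $r=0$ in case (T).

Fix one of the pairs $(\alpha,k)$, with its $E$ and $\rho$. Let $T$ be small, so that in particular $T\le2$ and $Tr<\rho$. Choose indices $j\to\infty$ with $E_j=E$ and $p_j\to T/2$. Put $v^j=(j^2+j,0,\dots,0)$ and $z_j=(p_jv^j,v^j)$. A point $(x,v)$ that lies in $\omega-z_j$ for infinitely many of these $j$ satisfies $x-\frac T2v\in E^\rho$. By the reverse Fatou lemma,
\[
\limsup_j\|g(T)\|_{\omega-z_j}\le\|f\|_{E^\rho\times\R^d}
\]
for every solution. Translation invariance then gives $\|f\|\le K(\omega,T,\alpha)\|f\|_{E^\rho\times\R^d}^{1-\alpha}\|f_0\|^\alpha$. Take $f_0=H_\lambda\otimes\psi$ with a fixed $\psi\in L^2(\R^d)\setminus\{0\}$. By Proposition \ref{heatlow},
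\[
K(\omega,T,\alpha)\ge e^{3k/T^3}\big(\|e^{T\Delta}\psi\|/\|\psi\|\big)^\alpha .
\]
Hence $\liminf_{T\to0}T^3\log K(\omega,T,\alpha)\ge3\kappa(\alpha)$ for rational $\alpha$. The function $\kappa$ is convex and finite, so it is continuous. As $K$ is nonincreasing in $\alpha$, the bound extends to every $\alpha$. Part (i) gives the matching upper bound.

(iii) By the second identity in \eqref{squares}, the function $g(T,x,v+\frac3{2T}x)$ equals $(P_{\lambda'}\otimes e^{T\Delta_v/4})f_0'$, where $\lambda'=3/(4T^3)$ and $g_0\mapsto f_0'$ is unitary. This shear preserves $E\times\R^d$. Since $K(E\times S,T,\alpha)\ge K(E\times\R^d,T,\alpha)$, the choice $f_0'=H_{\lambda'}\otimes\psi$ and Proposition \ref{heatlow} give the lower bound.

For the upper bound, let $E\in\cF$ and let $T$ be small. The same shear and Proposition \ref{heatup} give \eqref{step1} with $f$, $\widetilde\omega$, $\lambda$ replaced by $g(T)$, $E\times\R^d$, $\lambda'$. Choose the tiles and $\beta$ in Proposition \ref{velocity} so that $\widetilde S=\R^d$, and normalize $\|g(T)\|_{E\times S}=1$. Since $q_T\ge T|\zeta|^2/4$, splitting $g(T)$ itself at $|\zeta|=2N/\sqrt T$ gives \eqref{step2} with the same replacements and with $C$ depending also on $S$. We conclude as in (i).
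\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
We begin with (ii), which is used in (i). If $(u,\ell)$ is admissible in \eqref{kappa}, so is the pair $\big((1-\eps)u+\eps(|y|^2-|x|^2),(1-\eps)\ell\big)$, and its value is multiplied by $1-\eps$. When bounding $\kappa$ from above, we may therefore assume that
\begin{equation}\label{decay}
u(x+iy)\le|y|^2-\eps|x|^2\quad\text{for some }\eps>0 .
\end{equation}

(ii) Let $u$ satisfy \eqref{decay}, with $u\le-\ell$ on $\{\dist(\cdot,\Lambda)<r\}$, where $\Lambda\subset\R$ is closed and $\dist(\cdot,\Lambda)\le\delta$. Put $\varrho(x)=\dist(x,\delta+2\delta\mathbb Z)$ and
\[
u^\sharp(x+iy)=\max\{u(x'+iy):\ \dist(x',\Lambda)\le\varrho(x)\}.
\]
By \eqref{decay}, the maximum is attained and $u^\sharp$ is upper semicontinuous. Clearly $u^\sharp\le y^2$, $u^\sharp\le-\ell$ on the real set $\{\varrho<r\}$, and $u^\sharp(0)\ge u(0)$. It remains to show that $u^\sharp$ is subharmonic.

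Let $x'$ be a maximizer at $x+iy$. For one choice of sign,
\[
\dist(x'\pm t,\Lambda)\le\varrho(x+t)\quad\text{for all real $t$ near }0 .
\]
This follows from continuity if $\dist(x',\Lambda)<\varrho(x)$. If $\dist(x',\Lambda)=\varrho(x)<\delta$, it follows by measuring the distance to a point of $\Lambda$ nearest to $x'$. If both numbers equal $\delta$, then $x'-\delta$ and $x'+\delta$ belong to $\Lambda$, because the gaps of $\Lambda$ have length at most $2\delta$; both sides then equal $\delta-|t|$. Consequently $u^\sharp(x+t+iy')\ge u(x'\pm t+iy')$, with equality at $(t,y')=(0,y)$. So $u^\sharp$ satisfies the local mean value inequality.

(i) The map $(u,\ell)\mapsto(c^2u(\cdot/c),c^2\ell)$ reduces the statement to $L=\pi$.

For the upper bound it suffices, by (ii), to treat case (T). Let $u$ satisfy \eqref{decay}. Apply Proposition \ref{star} to $\phi=\max\{u+\ell,0\}$, with $h=h_+>0$ and $A=h_+^2+\ell$. Since $\sigma/(h_++b)=\alpha$, we get $u(0)+\ell\le\alpha(h_+^2+\ell)$. Hence $\kappa(\alpha)\le\alpha h_+^2$.

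For the lower bound, note that $\mu(h_-)=\sigma/\alpha$. With $k=\tanh\sigma$, a computation gives
\[
\big(y/\mu'(y)\big)^2=(1-k^2)y^2+k^2y^2\coth^2y,
\]
which increases for $y>0$. Put $c=2h_-/\mu'(h_-)$. Then $c\mu(y)-y^2$ is largest at $y=\pm h_-$, where it equals $\ell:=c\sigma/\alpha-h_-^2$. In particular $\ell\ge c\sigma>0$. By \eqref{U}, the function $u(z)=cU(z_1)-\ell$ belongs to $\cU$, in any dimension. It equals $-\ell$ on $E_*\times\R^{d-1}\in\cF$, and
\[
u(0)+(1-\alpha)\ell=c\sigma-\alpha\ell=\alpha h_-^2 .
\]

Finally, $e^{h_+}\le2\cosh h_-=e^{h_-}(1+e^{-2h_-})$, so $h_+-h_-\le e^{-2h_-}$. With $a=\sigma(1-\alpha)/\alpha$, we have
\begin{equation}\label{hminus}
\cosh h_-=\cosh a+\tanh\sigma\sinh a .
\end{equation}
Thus $h_-\ge a$, which completes the proof of \eqref{two}.

(iii) Let $(u,\ell)$ be admissible, with $\sup_{\R^d}u=-\tau^2$. We may assume $\ell>\tau^2$. Given $x\in\R^d$, choose $x'$ with $|x-x'|\le\delta$ and $u\le-\ell$ on the closed ball $\overline B(x',r)$. Let $\nu$ be a unit vector with $x-x'\in[0,\delta]\nu$. The function $w\mapsto u(x'+r\nu\cos w)$ is subharmonic and periodic, and it is at most $-\ell$ on $\R$. Since $r\sinh(t_0+1)\le e\delta$, \eqref{growth} bounds it by $-\tau^2+2e\delta\tau+e^2\delta^2$ on the line $\im w=t_0+1$. It takes the value $u(x)$ at a point with $0\le\im w\le t_0$. Applying the three lines theorem and taking the supremum over $x$, we get $\ell-\tau^2\le t_0(2e\delta\tau+e^2\delta^2)$. Therefore
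\[
u(0)+(1-\alpha)\ell\le(1-\alpha)t_0(2e\delta\tau+e^2\delta^2)-\alpha\tau^2 .
\]
Maximizing in $\tau$ gives the stated bound.

If $r\le\delta/2$, then $\tanh\sigma\ge1/\sqrt2$, and $\sigma$ is comparable with $t_0$ up to absolute constants. By \eqref{hminus}, $h_-^2\ge c_0(a+a^2)$ with an absolute constant $c_0>0$. The reverse inequality now follows from the lower bound in \eqref{two}.
\end{proof}

The corollary follows by a multiplicative form of the telescoping argument of \cite{PW,Z}.

\begin{proof}[Proof of Corollary \ref{cor}]
Put $q=\alpha^{1/4}$, $l_j=q^jT$, $\tau_j=l_j-l_{j+1}$ and $I=\int_0^T\|g(t)\|_\omega\,dt$. For a small $\eta>0$, choose $t_j\in(l_j-\eta\tau_j,l_j)$ with $\|g(t_j)\|_\omega\le I/(\eta\tau_j)$. Apply Theorem \ref{main}(i) on $[l_{j+1},t_j]$, with $\alpha\eps/3$ in place of $\eps$, and use $\|g(l_j)\|\le\|g(t_j)\|$. If $\eta=\eta(\cW,\alpha,\eps)$ is small enough, the factor $(\eta\tau_j)^{\alpha-1}$ can be absorbed, and we obtain
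\[
\|g(l_j)\|\le Ce^{(3\kappa(\alpha)+\eps)/\tau_j^3}\,I^{1-\alpha}\,\|g(l_{j+1})\|^\alpha,\qquad j\ge0 .
\]
Iterate this inequality from $j=0$. Since $\|g(l_j)\|\le\|g_0\|$ and $\sum_{j\ge0}\alpha^j\tau_j^{-3}=(1-q)^{-4}T^{-3}$, the corollary follows.
\end{proof}

\end{document}
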